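# An Exact Theory of Random Cropping in Self-Supervised Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning on images relies on random cropping and color distortion, but theory connects these operations to downstream performance mainly through upper bounds. We determine the downstream risk itself. For images composed of semantic areas with independent pixel noise, we reduce InfoNCE minimization over all encoders to a finite convex program, for every crop distribution, temperature, and number of negatives. The program divides the representation between semantic content and a hash of the noise that two views share, and its solution gives the risk of every near-minimizer. This yields a sharp threshold for learning any content. It also yields a risk formula in which crop and color act as label smoothing, at a level set by the weaker of the two. For the spectral contrastive loss, we further identify the classes that cropping can teach. If every crop either reveals the class or is independent of it, some crop distribution guarantees learning exactly when two disjoint crops reveal it. Under uniform cropping, the boundary is half the object in each direction, at every admissible crop size.

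## 1 Introduction

Self-supervised contrastive learning trains an encoder to match two augmented views of one image and to separate views of different images. The choice of augmentation is decisive. Chen et al. (2020) found that cropping and color distortion are each weak alone and strong together. Accuracy also peaks at an intermediate augmentation strength (Tian et al., 2020; Sunagad et al., 2026).

Two lines of theory address downstream performance. The first bounds the supervised risk by the contrastive risk (Arora et al., 2019). Cui et al. (2025) made this bound augmentation-aware and introduced a *semantic label assumption*: an image consists of labeled areas, and its pixels are independent given their labels. They argued that stronger augmentation decreases one term of their bound and increases another. An upper bound, however, cannot show that an augmentation fails, or that the risk itself has a trade-off.

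The second line describes the representation through the top eigenspace of an augmentation operator (HaoChen et al., 2021; Zhai et al., 2024; Luthra et al., 2026). It leaves open what this eigenspace contains when the augmentation is an actual crop.

We address both questions by treating pixel noise as a feature that competes with the semantics. Overlapping crops share noise, so an encoder can align them by hashing it. Hashes of different images are nearly orthogonal, and their supply is unlimited. Content is therefore learned only when it outperforms the best hash, and we solve this competition exactly.

We make the following contributions.

- We reduce InfoNCE minimization to a finite convex program that determines the downstream risk of every near-minimizer (Theorem 2.1). We derive a necessary and sufficient condition for its solution to contain no content (Theorem 2.2).
- For stationary images, crop and color combine into one constant, $\rho=\max\{\rho_{\rm crop},(1-p)^2\}$, where $p$ is the probability of color distortion. We obtain an explicit risk formula and prove a trade-off in the true risk (Sections 4.1 and 4.2).
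- For the spectral contrastive loss, we prove the two-crop dichotomy and the half-object law (Theorems 4.9 and 4.10). We also show that $\rho_{\rm crop}$ is the top of the essential spectrum for every stationary image distribution with a continuous positive density (Theorem 4.6).

Section 2 presents the framework and main theorems, and Section 3 compares them with earlier results. Section 4 treats specific augmentations, and Section 5 concludes. Related works and proofs are in Appendices A and B.

## 2 Theoretical Framework

Section 2.1 sets up the model, Section 2.2 states the main theorems, and Section 2.3 gives the steps behind them.

### 2.1 Mathematical Formulations

**Notation.** An image is an $n\times n$ grid of *cells*, each a pixel or a patch. We identify the image with a pair $\bar x=(S,U)$ of independent variables.

The *content* $S$ is any random variable with finitely many values. It determines the class $y\in[C]$, where $C\ge2$ and $\pi_c=\mathrm P(y=c)\ge\pi_{\min}>0$. The *grains* $U=(U_v)$ are finitely many independent $\mathrm{Unif}[0,1]$ variables that generate the noise.

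Under the semantic label assumption, $S$ lists the class and the semantic label of each cell. A cell is then a function of its label and its own grain. One further grain may describe the global hue.

**Data augmentation.** An augmentation $a$ takes finitely many values. Its law may depend on $S$, and $(S,a)$ is independent of $U$. The pair $(S,a)$ determines:

- a *content view* $\omega$, with support $\Omega$, which has a finite nonempty set $I(\omega)$ of *slots*;
- for each slot $i$, whether its value $Z_i$ is a specified grain of the image or a fresh uniform variable. Different slots never hold the same grain.

The view $x$ is a measurable function of $(\omega,Z)$.

For a crop, $\omega$ is the array of labels in the window, and the slots are the positions within the window. Rotating the hue by a uniform angle puts a fresh variable in the hue slot. The encoder is told neither where the window was nor whether the hue was rotated. Variable crop sizes, flips, masks, and object-aware crops also fit this description.

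A positive pair $(x,x')$ uses one image and augmentations $a,a'$ that are i.i.d. given $S$. Let $M\subseteq I(\omega)\times I(\omega')$ be the set of slot pairs that hold the same grain. The negatives $x_1,\dots,x_K$ come from independent images, with content views $\omega_k$ and classes $y_k$.

**Reading error.** A *reader* maps a view to an estimate $\hat\omega\in\Omega$ and to distinct integer keys for the slots in $I(\hat\omega)$. It succeeds on two views if both estimates are correct and two slots have equal keys exactly when they hold the same grain. Its error is the larger of its failure probabilities on $(x,x')$ and $(x,x_1)$. Let $\eta$ be the infimum of this error over readers.

We call the views *lossless* if $x$ determines $(\omega,Z)$, in which case $\eta=0$. When the pixel laws of different labels overlap, $\eta$ still tends to zero as the resolution of the cells grows (Lemma B.1).

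**Unsupervised contrastive learning.** An encoder is any measurable map $f$ from views to the unit sphere of $\mathbb R^d$. For an inverse temperature $\beta>0$, let

$$
\mathcal L(s_0,\dots,s_K)=-\beta s_0+\log\Big(\frac1{K+1}\sum_{k=0}^Ke^{\beta s_k}\Big),
$$

$$
\mathcal R^{\rm un}(f)=\mathbb E\,\mathcal L\big(f(x)^\top f(x'),f(x)^\top f(x_1),\dots,f(x)^\top f(x_K)\big).
$$

This is the InfoNCE risk minus $\log(K+1)$. We write $K=\infty$ for its limit (Wang & Isola, 2020),

$$
-\beta\,\mathbb E f(x)^\top f(x')+\mathbb E\log\mathbb E\big[e^{\beta f(x)^\top f(x_1)}\mid x\big].
$$

**Downstream supervised classification.** An image is represented by $F(\bar x)=\mathbb E[f(x)\mid\bar x]$, in agreement with the centered representation assumption of Cui et al. (2025). Let $\mu_c=\mathbb E[F(\bar x)\mid y=c]$. The mean classifier has logits $\beta F(\bar x)^\top\mu_c$, and $\mathcal R^{\rm sup}(f)$ is its cross-entropy risk.

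### 2.2 Exact Characterization of the Risk

Let $G$ be a matrix indexed by $\Omega$, and let $\alpha(\omega,i)$ be a weight for each slot. Call $(G,\alpha)$ *feasible* if

$$
G\succeq0,\qquad \alpha\ge0,\qquad G(\omega,\omega)+\sum_{i\in I(\omega)}\alpha(\omega,i)=1\quad\text{for all }\omega .
$$

Here $G$ is the Gram matrix of a content embedding, and $\alpha(\omega,i)$ is the squared norm spent on hashing slot $i$. Define

$$
B_\alpha=\sum_{(i,i')\in M}\sqrt{\alpha(\omega,i)\,\alpha(\omega',i')},
$$

$$
J(G,\alpha)=\mathbb E\,\mathcal L\big(G(\omega,\omega')+B_\alpha,\;G(\omega,\omega_1),\dots,G(\omega,\omega_K)\big). \tag{1}
$$

The loss $\mathcal L$ is convex and decreases in $s_0$, while $B_\alpha$ is concave in $\alpha$. Thus $J$ is a continuous convex function on a compact convex set. Let $J^*$ be its minimum, and call a minimizer a *solution*. Let $\mathcal R^{\rm sup}(G)$ be the cross-entropy risk of the logits $\beta\,\mathbb E[G(\omega,\omega_1)\mid S,y_1=c]$.

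**Theorem 2.1 (Exact Risk).** *There is a constant $A$, depending only on $\beta$, such that for every $d\ge1$ and $1\le K\le\infty$,*

$$
J^*\le\inf_f\mathcal R^{\rm un}(f)\le J^*+A(\eta+1/d).
$$

*Moreover, every encoder $f$ and every solution $(G,\alpha)$ satisfy*

$$
\big|\mathcal R^{\rm sup}(f)-\mathcal R^{\rm sup}(G)\big|\le 8e^{\beta}\sqrt{\frac{\mathcal R^{\rm un}(f)-J^*}{\pi_{\min}}}. \tag{2}
$$

Every $\varepsilon$-minimizer of InfoNCE therefore has downstream risk $\mathcal R^{\rm sup}(G)\pm O(\sqrt{\varepsilon+\eta+1/d})$. The implied constant depends only on $\beta$ and $\pi_{\min}$.

The next theorem decides when hashing uses the entire representation. Let $\alpha^\circ$ minimize $J(0,\alpha)$ subject to feasibility, and put $B^\circ=B_{\alpha^\circ}$. Set $\nu=K/(K+e^{\beta B^\circ})$, with $\nu=1$ for $K=\infty$.

**Theorem 2.2 (Sharp Threshold).** *The pair $(0,\alpha^\circ)$ is a solution if and only if*

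$$
\mathbb E\big[\nu\,\phi(\omega)\,(\phi(\omega')-\mathbb E\phi(\omega))\big]\le\mathbb E\big[\nu B^\circ\phi(\omega)^2\big]\quad\text{for all }\phi:\Omega\to\mathbb R. \tag{3}
$$

*In this case (2) holds with $\mathcal R^{\rm sup}(G)=\log C$, whichever function of $S$ is the class. If (3) fails and $K=\infty$, then $\Delta_0=J(0,\alpha^\circ)-J^*>0$, and every encoder satisfies*

$$
\beta\,\mathbb E\big\|\mathbb E[f(x)\mid S]-\mathbb Ef(x)\big\|^2\ge\Delta_0-\big(\mathcal R^{\rm un}(f)-J^*\big).
$$

### 2.3 Error Analysis

Theorem 2.1 rests on three results. First, no function of the grains aligns two views better than a weighted hash of single slots.

**Theorem 2.3 (Decomposition).** *Let $f$ be a square-integrable vector-valued function of $(\omega,Z)$, and put $g(\omega)=\mathbb E[f\mid\omega]$. There are weights $\alpha\ge0$ such that*

$$
\|g(\omega)\|^2+\sum_i\alpha(\omega,i)=\mathbb E[\|f\|^2\mid\omega],
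$$

$$
\mathbb E[f(\omega,Z)^\top f(\omega',Z')\mid S,a,a']\le g(\omega)^\top g(\omega')+B_\alpha .
$$

Second, every feasible pair is nearly realized by an encoder. That encoder adds a content embedding to a weighted sum of random embeddings of the slots, and then normalizes.

**Theorem 2.4 (Construction).** *For every feasible $(G,\alpha)$ and every $d$, some encoder satisfies $\mathcal R^{\rm un}(f)\le J(G,\alpha)+A(\eta+1/d)$.*

Third, a near-minimizer must reproduce $G$ on negative pairs, up to a shift that depends only on the anchor.

**Theorem 2.5 (Stability).** *Every encoder $f$ and every solution $(G,\alpha)$ satisfy*

$$
\mathcal R^{\rm un}(f)-J^*\ge\frac{\beta^2e^{-2\beta}}{16}\,\sigma^2,\qquad
\sigma^2=\mathbb E\operatorname{Var}\big(f(x)^\top f(x_1)-G(\omega,\omega_1)\mid\omega,Z\big).
$$

## 3 Discussions on the Main Theorems

We first compare with risk bounds. Cui et al. (2025) bound $\mathcal R^{\rm sup}(f)$ from above for any encoder, using distances that depend on that encoder. We specialize to their image model and obtain the value of the risk at every near-minimizer, so we can prove failure as well as success. Positive pairs need not be independent given the class, and independent images need never produce the same view.

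We next compare with work on specific augmentations. Torralba & Weiss (2026) minimize a Gaussian surrogate of InfoNCE on stationary images. They find a global optimum when cropping is a cyclic shift, and optimize over a one-hidden-layer network for harder augmentations. Theorem 2.1 covers InfoNCE itself, all encoders, and crops that discard pixels.

Finally, shared nuisance features are known to suppress useful ones (Chen et al., 2021; Robinson et al., 2021). Xue et al. (2023) prove, in a linear model, that this can persist at every embedding dimension. We identify the best use of pixel noise among all nonlinear encoders and locate the exact boundary of suppression.

## 4 Impacts of Data Augmentations

Define the *overlap constant* as the best alignment that a hash can achieve per unit of squared norm:

$$
\rho=\max_{\alpha\ge0,\ \alpha\ne0}\frac{\mathbb EB_\alpha}{\mathbb E\sum_i\alpha(\omega,i)} . \tag{4}
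$$

### 4.1 Impacts of Random Crop and Color Distortion

The *standard augmentation* selects a $w\times w$ window uniformly among its $L^2$ positions, where $L=n-w+1$. With probability $p$ it also rotates the hue uniformly. These choices are independent of each other and of the image. We call the content *stationary* if $\omega$ has the same law for every window.

Let $\theta(m)$ be the largest eigenvalue of the $m\times m$ matrix

$$
\Theta_m(i,j)=(L-|i-j|)_+/L^2,
$$

and put $\rho_{\rm crop}=\theta(w)^2$.

**Theorem 4.1 (Overlap Constant).** *For stationary content and the standard augmentation,*

$$
\rho=\max\{\rho_{\rm crop},(1-p)^2\},\qquad (w/n)^2\le\rho_{\rm crop}\le\min\{1,(w/L)^2\}.
$$

*If there is no hue grain, then $\rho=\rho_{\rm crop}$.*

Let $\lambda$ be the maximum of $\operatorname{Var}\mathbb E[\phi(\omega)\mid S]/\operatorname{Var}\phi(\omega)$ over nonconstant $\phi$, with $\lambda=0$ if there are none. This is the largest correlation of a content feature across two views.

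**Corollary 4.2.** *In the setting of Theorem 4.1 with $K=\infty$, there is a solution with $G=0$ if and only if $\lambda\le\rho$.*

At every temperature, content is therefore learned exactly when both $\rho_{\rm crop}<\lambda$ and $p>1-\sqrt\lambda$. Crop alone ($p=0$) and color alone ($w=n$) both give $\rho=1$ and chance-level risk.

### 4.2 The Risk Formula and the Trade-off

Suppose that the classes are balanced and that, before the global hue is applied, the cells are i.i.d. given the class. The grain of a cell can then generate its semantic label as well, so we may take $S=\omega=y$.

**Theorem 4.3 (Risk Formula).** *In this model, with the standard augmentation and $K=\infty$, (2) holds with*

$$
\mathcal R^{\rm sup}(G)=\max\Big\{-\log\Big(1-\rho+\frac\rho C\Big),\ \log\big(1+(C-1)e^{-\beta C/(C-1)}\big)\Big\}.
$$

*The second term is a lower bound on $\mathcal R^{\rm sup}(f)$ for every encoder, including one trained with labels. It is the larger term when $\rho\le\rho_0:=C/(e^{\beta C/(C-1)}+C-1)$.*

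For $\rho\ge\rho_0$, the limiting classifier gives the true class probability $1-\rho+\rho/C$. This is exactly label smoothing at level $\rho$. Once $(1-p)^2\le\rho_{\rm crop}$, further color distortion leaves the limiting risk unchanged.

Small crops lower the overlap but also contain less evidence about the class.

**Corollary 4.4 (Trade-off).** *Suppose the cells draw their labels from $q_y$, and that for $c\ne c'$,*

$$
e^{-\kappa_2}\le\sum_s\sqrt{q_c(s)q_{c'}(s)}\le e^{-\kappa_1}.
$$

*Let $\eta_0$ be the reading error when the content view is the array of labels. Then Theorems 2.1 and 4.3 apply with $\eta\le\eta_0+(C-1)e^{-\kappa_1w^2}$. Moreover, every encoder has $\mathcal R^{\rm sup}(f)\ge\log C-2\beta w\sqrt{2\kappa_2}$.*

Fix $\beta$ and $C$, and let $\varepsilon$, $\eta_0$ and $1/d$ be small. The risk of every $\varepsilon$-minimizer is:

- near $\log C$ when $w\ll\kappa_2^{-1/2}$;
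- near the supervised optimum when $w\gg\kappa_1^{-1/2}$ and $\rho\le\rho_0$;
- near $\log C$ again when $w/n$ is close to $1$ or $p$ is close to $0$.

The trade-off proposed by Cui et al. (2025) thus occurs in the risk itself.

### 4.3 Impacts on the Spectrum

To study individual classes amid arbitrary other content, we turn to the spectral contrastive loss of HaoChen et al. (2021),

$$
-2\,\mathbb E f(x)^\top f(x')+\mathbb E\big(f(x)^\top f(x_1)\big)^2 .
$$

A *spectral encoder* minimizes it over all square-integrable maps into $\mathbb R^d$. Let $Tf(x)=\mathbb E[f(x')\mid x]$, a positive semidefinite operator on $L^2$.

**Theorem 4.5 (Spectrum).** *Suppose the views are lossless and $\rho>0$. Then $\rho$ is an eigenvalue of $T$ of infinite multiplicity. The spectrum above $\rho$ consists of $d_0\le|\Omega|$ eigenvalues, counted with multiplicity. Spectral encoders exist for every $d$, and the spans of their coordinates are exactly the top-$d$ eigenspaces of $T$.*

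A feature with eigenvalue below $\rho$ is thus excluded at every embedding dimension. The same constant appears without the semantic label assumption.

**Theorem 4.6 (Universality).** *Let the pixels have any continuous positive density on $[0,1]^{3n^2}$ under which all $w\times w$ windows have the same law. For uniform $w\times w$ cropping, the top of the essential spectrum of $T$ is $\rho_{\rm crop}$. Equivalently, the min-max values $\lambda_d(T)$ decrease to $\rho_{\rm crop}$.*

In particular, the Hilbert–Schmidt assumption of Zhai et al. (2024) fails for all these distributions.

### 4.4 Which Classes Can Cropping Teach?

**Assumption 4.7 (Object in a Scene).** The views are lossless, and there is no hue grain. The content is a pair $S=(O,\Xi)$ of independent variables.

- The *object* $O$ is an $\ell\times\ell$ array of semantic labels that determines a balanced class $y$. The *scene* $\Xi$ gives the position of the object and the labels of the background. The law of the crop may depend on $\Xi$, but not on $O$.
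- The content view is $(\xi,O_R)$. Here $\xi$ records the visible background labels and which object cell lies in which slot, and $R=R(\xi)$ is the visible part of the object.
- For each rectangle $R\subseteq[\ell]^2$, either $O_R$ determines $y$ or $O_R$ is independent of $y$. In the first case we call $R$, and any crop that shows it, *revealing*.

Every nonempty upward-closed family of nonempty rectangles is the revealing family of some object. To see this, split $y$ into additive shares modulo $C$ among the cells of each minimal rectangle, using independent randomness for each (Ito et al., 1987).

Call an encoder *blind* if $\mu_1=\dots=\mu_C$. By Jensen's inequality, every linear probe on a blind encoder has cross-entropy at least $\log C$. Let

$$
\lambda_y=\max\frac{\mathbb E[h(\xi)h(\xi')]}{\mathbb Eh(\xi)^2},
$$

where the maximum is over nonzero $h$ that vanish on non-revealing crops. Set $\lambda_y=0$ if there are no such $h$. Otherwise fix a maximizer $h^*\ge0$, which exists because replacing $h$ by $|h|$ cannot decrease the ratio.

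**Theorem 4.8 (Class Threshold).** *Under Assumption 4.7, the following hold.*

1. *If $\lambda_y>\rho$, every spectral encoder with $d\ge d_0$ has a linear probe that is correct on every image with $\mathbb E[h^*(\xi)\mid\Xi]>0$.*
2. *If $\lambda_y<\rho$, every spectral encoder of every dimension is blind.*
3. *If $\lambda_y=\rho$, some spectral encoder of each dimension is blind.*

Comparing $\lambda_y$ with $\rho$ is a geometric problem, which the next two theorems solve.

**Theorem 4.9 (Two-Crop Dichotomy).** *Suppose Assumption 4.7 holds and the object lies inside the image.*

1. *If two disjoint rectangles are revealing, there is a crop distribution under which every spectral encoder with $d\ge d_0$ has a linear probe with zero error.*
2. *Otherwise, for every distribution of rectangular crops and every $d$, some spectral encoder is blind.*

For example, let two parts have independent uniform binary labels, and let the class say whether they agree. If the parts are the left and right halves of the object, cropping can teach the class. If they are diagonally opposite quadrants and the rest of the object is fixed, no crop distribution guarantees this, even one whose crops all reveal the class.

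**Theorem 4.10 (Half-Object Law).** *Under Assumption 4.7, suppose a rectangle is revealing exactly when both its sides have length at least $r$, where $1\le r\le\ell$. Paste the object over an independent stationary background, with its top-left corner uniform on $\{2-\ell,\dots,n\}^2$. Use uniform $w\times w$ crops, for any $w$ with $r\le w<n$.*

1. *If $r\le\ell/2$, every spectral encoder with $d\ge d_0$ has a linear probe that is correct on every image containing an $r\times r$ piece of the object.*
2. *If $r>(\ell+1)/2$, every spectral encoder of every dimension is blind.*

The boundary depends on neither the crop size nor the background. In the second case the fraction of revealing crops can be arbitrarily close to one, so preserving the label is not enough.

The obstruction is specific to rectangles. Take three consecutive cells with labels $y+iu \bmod 5$ for $i=1,2,3$, where $y$ and $u$ are independent and uniform (Shamir, 1979). Any two cells reveal $y$, and any one is independent of it. Every revealing rectangle contains the middle cell, so part 2 of Theorem 4.9 applies. However, a mask that keeps a uniformly chosen pair has $\lambda_y=1$, and $\rho\le2/3$ by (8) below. The proof of Theorem 4.8 applies unchanged to these masks, so they teach the class.

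## 5 Conclusion

Under the semantic label assumption, contrastive learning divides its representation between content and hashed noise. A convex program determines this division and the resulting downstream risk. Its solution shows why crop and color are needed together and why an intermediate crop size is best. For the spectral loss, the same competition limits what cropping can guarantee to classes revealed by two disjoint crops.

These results concern population risks and encoders expressive enough to approach the optimum. They do not describe training dynamics or strong inductive biases (Saunshi et al., 2022). We have not proved Theorems 4.9 and 4.10 for InfoNCE, and leave that question open.

## Appendix A. Related Works

### A.1 Theory of Contrastive Learning

Chen et al. (2020) conjectured that cropping alone fails because crops share color statistics. The hue grain is a simple model of that explanation. Tosh et al. (2021) give guarantees when the two views carry redundant information about the label. Theorem 4.9 shows that, for spectral encoders of finite dimension, redundancy created only by overlap does not suffice.

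Betser et al. (2026) bound InfoNCE alignment by a maximal correlation. Convexity of InfoNCE in the Gram matrix is known; see, for example, Shi et al. (2026). Reductions to class means by Jensen's inequality appear in Arora et al. (2019) and Nguyen et al. (2026). The new ingredient in (1) is the term $B_\alpha$, which accounts exactly for the shared noise.

### A.2 Technical Tools

Theorem 2.3 uses the decomposition of Hoeffding (1948). Its use for overlapping sets of independent variables follows Dembo et al. (2001) and Madiman & Barron (2007). The weights in its proof are the Shapley effects of Owen (2014). Theorem 2.4 uses a random projection in the manner of Johnson & Lindenstrauss (1984). The low-rank approximation argument in Theorem 4.5 is that of HaoChen et al. (2021), adapted to a noncompact operator.

## Appendix B. Proofs

### B.1 The Reading Error

**Lemma B.1.** *Suppose each cell with label $s$ consists of $N$ independent pixels with law $P_s$. Crops are aligned with cells, and resizing loses no information.*

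1. *If there is no hue grain and the laws $P_s$ are atomless and mutually singular, the grains can be chosen so that the views are lossless. Lossless views have $\eta=0$.*
2. *Suppose a uniform global hue rotation is applied, each $P_s$ has atomless brightness, and the rotated law determines both $s$ and the angle. Then $\eta\to0$ as $N\to\infty$.*

*Proof.* In case 1, a cell determines its label almost surely. An atomless Borel probability law on Euclidean space is the image of $\mathrm{Unif}[0,1]$ under an almost everywhere invertible map, so the cell also determines its grain. For lossless views, use finely quantized values of $Z_i$ as keys. Accidental collisions have arbitrarily small probability. If one occurs within a view, output arbitrary distinct keys.

In case 2, the map from label and angle to the rotated law is weakly continuous and injective on a compact set. A minimum-distance estimate from the empirical law of a cell is therefore consistent. Use finely quantized mean brightness, which hue rotation preserves, as the key of a cell. For the hue slot, divide the circle into equal arcs and use the arc containing the estimated angle, with a separate range of keys. Equal hues get equal keys with probability tending to one. Independent hues collide with limiting probability equal to the reciprocal of the number of arcs, and this number is arbitrary. ∎

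### B.2 Proof of the Decomposition

*Proof of Theorem 2.3.* Given $(S,a)$, the slot values are independent and uniform. Write the Hoeffding decomposition as $f(\omega,\cdot)=\sum_{D\subseteq I(\omega)}f_{\omega,D}$. The term $f_{\omega,D}$ depends only on $Z_D$ and integrates to zero in each of those variables. The terms are orthogonal, and $f_{\omega,\emptyset}=g(\omega)$. Set

$$
\alpha(\omega,i)=\sum_{D\ni i}\frac{\|f_{\omega,D}\|_{L^2}^2}{|D|}.
$$

Orthogonality gives the first claim.

Condition on $(S,a,a')$. The expectation of $f_{\omega,D}^\top f_{\omega',D'}$ vanishes if some variable occurs in only one factor. Apart from $D=D'=\emptyset$, the surviving pairs are the two projections $(Q_1,Q_2)$ of nonempty sets $Q\subseteq M$. Since $M$ is a matching, either projection determines $Q$, and $|Q_1|=|Q_2|=|Q|$. By two applications of Cauchy–Schwarz, these pairs contribute at most

$$
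\sum_{\emptyset\ne Q\subseteq M}\|f_{\omega,Q_1}\|_{L^2}\|f_{\omega',Q_2}\|_{L^2}
=\sum_{(i,i')\in M}\ \sum_{Q\ni(i,i')}\frac{\|f_{\omega,Q_1}\|_{L^2}}{\sqrt{|Q|}}\frac{\|f_{\omega',Q_2}\|_{L^2}}{\sqrt{|Q|}}\le B_\alpha .\qquad∎
$$

### B.3 Proof of the Exact Characterization

Let $K<\infty$ and $\tau_k=e^{\beta s_k}/\sum_je^{\beta s_j}$. Then

$$
\partial_0\mathcal L=-\beta(1-\tau_0),\qquad \partial_k\mathcal L=\beta\tau_k\ \ (k\ge1),\qquad
\delta^\top\nabla^2\mathcal L\,\delta=\beta^2\min_t\sum_k\tau_k(\delta_k-t)^2. \tag{5}
$$

On $[-1,1]^{K+1}$ we have

$$
e^{-2\beta}\le(K+1)\tau_k\le e^{2\beta}. \tag{6}
$$

For feasible $(G,\alpha)$, write $s^*$ for the argument of $\mathcal L$ in (1). It lies in this cube by Cauchy–Schwarz.

*Proof of Theorem 2.4.* Factor $G(\omega,\omega')=g(\omega)^\top g(\omega')$, and choose a reader with error at most $\eta'=\eta+1/d$. Define the unit vector

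$$
\Phi(x)=g(\hat\omega)\oplus\sum_{i\in I(\hat\omega)}\sqrt{\alpha(\hat\omega,i)}\,e_{\mathrm{key}(i)}\ \in\ \mathbb R^\Omega\oplus\ell^2(\mathbb Z).
$$

Let $s^\Phi$ be its vector of similarities. Then $s^\Phi_k=s^*_k$ whenever the reader succeeds on the corresponding pair. By (5) and (6),

$$
\mathbb E\mathcal L(s^\Phi)\le J(G,\alpha)+2\beta(1+e^{2\beta})\eta' .
$$

Let $\Gamma$ have $d$ rows and independent standard Gaussian entries, and put $f=\Gamma\Phi/\|\Gamma\Phi\|$. Since $\Phi$ has countably many values, each finitely supported, $f$ is almost surely well defined.

Consider two unit vectors with inner product $s$. Their inner product after this projection is $\hat s=\psi(\hat m)$, where $\psi(u_1,u_2,u_3)=u_3/\sqrt{u_1u_2}$. Here $\hat m$ is an average of $d$ independent vectors with mean $m=(1,1,s)$, and $\mathbb E\|\hat m-m\|^2\le6/d$. For an absolute constant $c_0$,

$$
|\hat s-s|\le c_0\|\hat m-m\|,\qquad |\hat s-s-\nabla\psi(m)^\top(\hat m-m)|\le c_0\|\hat m-m\|^2 .
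$$

These follow from Taylor's theorem if $\|\hat m-m\|\le1/2$, and from $|\hat s-s|\le2$ otherwise. Hence the bias and the mean squared error of $\hat s$ are both $O(1/d)$.

Expand $\mathcal L$ around $s^\Phi$. Its gradient has $\ell_1$ norm at most $2\beta$, and its Hessian form is at most $\beta^2e^{2\beta}\sum_k\delta_k^2/(K+1)$. Therefore

$$
\mathbb E_\Gamma\mathcal R^{\rm un}(f)\le J(G,\alpha)+A(\eta+1/d).
$$

The construction does not involve $K$, so dominated convergence extends this inequality to $K=\infty$. Some realization of $\Gamma$ attains the bound. ∎

*Proof of Theorem 2.5.* Theorem 2.3 assigns to $f$ a feasible pair $(G_f,\alpha_f)$, where $G_f$ is the Gram matrix of $g$. Let $(G,\alpha)$ be any feasible pair, and let $(\tilde G,\tilde\alpha)$ be the midpoint of the two. Take $K<\infty$, let $s$ be the similarity vector of $f$, and put $\delta=s-s^*$.

Condition on all contents and augmentations. For $k\ge1$, coordinate $k$ of $(s+s^*)/2$ has mean $\tilde G(\omega,\omega_k)$. By Theorem 2.3 and concavity of $B_\alpha$, coordinate $0$ has mean at most $\tilde G(\omega,\omega')+B_{\tilde\alpha}$. Jensen's inequality and monotonicity in $s_0$ give

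$$
\mathbb E\mathcal L\big((s+s^*)/2\big)\ge J(\tilde G,\tilde\alpha).
$$

By (5) and (6),

$$
\frac{\mathcal L(s)+\mathcal L(s^*)}2-\mathcal L\Big(\frac{s+s^*}2\Big)\ge\frac{\beta^2e^{-2\beta}}{8(K+1)^2}\sum_{j<k}(\delta_j-\delta_k)^2 .
$$

Given all variables of the positive pair, $\delta_0$ is fixed and $\delta_1,\dots,\delta_K$ are i.i.d., with a law depending only on $(\omega,Z)$. The sum therefore has expectation at least $K\sigma^2+K(K-1)\sigma^2=K^2\sigma^2$. It follows that

$$
\frac{\mathcal R^{\rm un}(f)+J(G,\alpha)}2\ge J(\tilde G,\tilde\alpha)+\frac{\beta^2e^{-2\beta}}{32}\sigma^2 . \tag{7}
$$

With $f$ and $(G,\alpha)$ fixed, (7) passes to $K=\infty$. Now take $(G,\alpha)$ to be a solution and use $J(\tilde G,\tilde\alpha)\ge J^*$. ∎

*Proof of Theorem 2.1.* Theorems 2.4 and 2.5 give the first claim. For (2), keep the notation $\delta_1$ and put

$$
b=\mathbb E[\delta_1\mid\omega,Z],\qquad \zeta_c=\mathbb E[\delta_1-b\mid\bar x,y_1=c].
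$$

The logits of $f$ and $G$ for class $c$ differ by $\beta\,\mathbb E[b\mid\bar x]+\beta\zeta_c$. The first term is common to all classes and does not affect cross-entropy.

By Jensen's inequality, $\sum_c\pi_c\mathbb E\zeta_c^2\le\sigma^2$. Cross-entropy is $2$-Lipschitz in the supremum norm of the logits. The two risks thus differ by at most

$$
2\beta\,\mathbb E\max_c|\zeta_c|\le2\beta\sigma/\sqrt{\pi_{\min}}.
$$

Theorem 2.5 completes the proof. ∎

### B.4 Proof of the Sharp Threshold

*Proof of Theorem 2.2.* For any symmetric $G$ with diagonal at most $1$, let $H(G)$ be the minimum of $J(G,\alpha)$ over $\alpha\ge0$ with $\sum_i\alpha(\omega,i)=1-G(\omega,\omega)$. This partial minimum is convex.

Let $\Psi(G)$ be the value of $J$ at the weights $(1-G(\omega,\omega))\alpha^\circ(\omega,i)$. Then $H\le\Psi$ and $H(0)=\Psi(0)$. The positive similarity in $\Psi$ is

$$
G(\omega,\omega')+\sqrt{(1-G(\omega,\omega))(1-G(\omega',\omega'))}\,B^\circ,
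$$

so $\Psi$ is smooth near $0$. By (5) and exchangeability of the two views,

$$
D\Psi(0)[\phi\phi^\top]=\beta\,\mathbb E\big[\nu\big(B^\circ\phi(\omega)^2-\phi(\omega)\phi(\omega')+\phi(\omega)\mathbb E\phi(\omega)\big)\big].
$$

Direct differentiation gives the same formula for $K=\infty$.

If (3) fails for $\phi$, then $\Psi(t\phi\phi^\top)<\Psi(0)$ for small $t>0$. Hence $(0,\alpha^\circ)$ is not a solution.

If (3) holds, then $D\Psi(0)[G]\ge0$ for all $G\succeq0$. For feasible $G$, convexity gives

$$
H(G)-H(0)\ge\frac{H(0)-H(-tG)}t\ge\frac{\Psi(0)-\Psi(-tG)}t\ \xrightarrow{t\downarrow0}\ D\Psi(0)[G]\ge0 .
$$

Thus $(0,\alpha^\circ)$ is a solution. Its logits vanish, so its risk is $\log C$.

Finally, let $K=\infty$ and take $g,\alpha_f$ from Theorem 2.3. Jensen's inequality bounds the logarithmic term of $\mathcal R^{\rm un}(f)$ below by $\beta\|\mathbb Eg\|^2$. Therefore

$$
\mathcal R^{\rm un}(f)\ge-\beta\,\mathbb E\|\mathbb E[g\mid S]\|^2-\beta\,\mathbb EB_{\alpha_f}+\beta\|\mathbb Eg\|^2 .
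$$

Since $B_\alpha$ increases with $\alpha$, we have $-\beta\,\mathbb EB_{\alpha_f}\ge J(0,\alpha^\circ)$. Rearranging proves the last claim. ∎

### B.5 Proofs for Crop and Color

*Proof of Theorem 4.1 and Corollary 4.2.* Stationarity makes each of $\omega$ and $\omega'$ independent of $(a,a')$. Put $\bar\alpha(i)=\mathbb E\alpha(\omega,i)$. Applying Cauchy–Schwarz given $(a,a')$ yields

$$
\mathbb EB_\alpha\le\sum_{i,i'}\mathrm P\big((i,i')\in M\big)\sqrt{\bar\alpha(i)\bar\alpha(i')} .
$$

Two cell slots match when their offset cancels the offset of the windows. The hue slots match when neither is resampled. The matrix of matching probabilities is thus block diagonal, with blocks $\Theta_w\otimes\Theta_w$ and $(1-p)^2$.

Its largest eigenvalue bounds (4). Equality holds when $\alpha(\omega,\cdot)$ is the entrywise square of a fixed nonnegative unit top eigenvector.

The row sums of $\Theta_w$ are at most $\min\{1,w/L\}$, which bounds $\theta(w)$ from above. Let $u_j$ be the probability that the window covers column $j$. The constant vector gives $\theta(w)\ge\sum_{j=1}^nu_j^2/w\ge w/n$, because $\sum_ju_j=w$.

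For $K=\infty$, the maximizing weights above can serve as $\alpha^\circ$. Then $B^\circ$ depends only on $(a,a')$, so $\mathbb E[B^\circ\mid\omega]=\rho$. Condition (3) becomes $\operatorname{Var}\mathbb E[\phi\mid S]\le\rho\,\mathbb E\phi^2$ for all $\phi$. This is equivalent to $\lambda\le\rho$. ∎

*Proof of Theorem 4.3.* The program is convex and invariant under permutations of the classes. By averaging, it has a solution of the form

$$
G(c,c')=u+b\,\frac{C\,\mathbf 1[c=c']-1}{C-1},\qquad u,b\ge0,\quad u+b\le1 .
$$

By the preceding proof, the best weights give $\mathbb EB_\alpha=\rho(1-u-b)$. With $\gamma=\beta bC/(C-1)$,

$$
J=-\beta\rho+\beta\rho u+\rho\gamma\frac{C-1}C+\log\frac{1+(C-1)e^{-\gamma}}C .
$$

We may take $u=0$. The remaining function is convex on $0\le\gamma\le\beta C/(C-1)$. Its derivative is nonpositive at $0$, and vanishes exactly when

$$
\frac1{1+(C-1)e^{-\gamma}}=1-\rho+\frac\rho C .
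$$

The minimizer is the smaller of this root and the right endpoint. Since $\mathcal R^{\rm sup}(G)=\log(1+(C-1)e^{-\gamma})$, we obtain the formula and the value of $\rho_0$.

For any encoder, Jensen's inequality gives $\mathcal R^{\rm sup}(f)\ge\log(1+(C-1)e^{-\beta t})$, where

$$
t=\frac1{C(C-1)}\sum_{c\ne c'}\mu_c^\top(\mu_c-\mu_{c'})=\frac C{C-1}\Big(\frac1C\sum_c\|\mu_c\|^2-\Big\|\frac1C\sum_c\mu_c\Big\|^2\Big)\le\frac C{C-1}.\qquad∎
$$

*Proof of Corollary 4.4.* Read the label array and its keys, and then estimate the class by maximum likelihood. The Bhattacharyya bound, summed over pairs of classes, bounds the additional error for one view by $\frac{C-1}2e^{-\kappa_1w^2}$. A union bound over two views gives the estimate for $\eta$.

The label arrays of two classes have total variation distance at most $\sqrt{1-e^{-2\kappa_2w^2}}\le w\sqrt{2\kappa_2}$. Given its label array, a view is independent of the class. Hence $\|\mu_c-\mu_{c'}\|\le2w\sqrt{2\kappa_2}$. Since $\|F\|\le1$, all logit differences are at most $2\beta w\sqrt{2\kappa_2}$, which proves the lower bound. ∎

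### B.6 Proofs for the Spectrum

*Proof of Theorem 4.5.* Split $L^2$ into the functions of $\omega$ and their orthogonal complement $\mathcal H=\{f:\mathbb E[f\mid\omega]=0\}$. For $f\in\mathcal H$ we have $\mathbb E[f(x')\mid S,a,a']=0$. Both subspaces are therefore invariant under $T$. The first has dimension $|\Omega|$.

Theorem 2.3 and (4) give $T\preceq\rho I$ on $\mathcal H$. Let $\alpha$ attain (4), and let $\varphi_1,\varphi_2,\dots$ be orthonormal mean-zero functions on $[0,1]$. The functions

$$
f_j=\sum_i\sqrt{\alpha(\omega,i)}\,\varphi_j(Z_i)
$$

are orthogonal, belong to $\mathcal H$, and have Rayleigh quotient $\rho$. They are thus eigenfunctions with eigenvalue $\rho$. This proves the claims about the spectrum.

For a map into $\mathbb R^d$ with coordinates $f^{(j)}$, let $P=\sum_jf^{(j)}\otimes f^{(j)}$. Put $\tilde T=\max(T,\rho)$, which is $\rho I$ plus a finite-rank operator. The spectral loss equals

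$$
\big[\operatorname{tr}P^2-2\operatorname{tr}(\tilde TP)\big]+2\operatorname{tr}\big((\tilde T-T)P\big).
$$

Apply the Eckart–Young theorem on a finite-dimensional space containing the range of $P$, the eigenfunctions above $\rho$, and $f_1,\dots,f_d$. The bracket is minimal exactly when $P$ is the restriction of $\tilde T$ to a top-$d$ eigenspace. The other term is nonnegative, and vanishes exactly when the range of $P$ lies in $\ker(\tilde T-T)$. Both conditions hold precisely when $P$ is the restriction of $T$ to one of its top-$d$ eigenspaces. ∎

*Proof of Theorem 4.6.* If $q$ is the image density, the Rayleigh quotient of $T$ is

$$
\frac{\int\big(\mathbb E_af(a(\bar x))\big)^2q(\bar x)\,d\bar x}{\int\mathbb E_a\big[f(a(\bar x))^2\big]\,q(\bar x)\,d\bar x}.
$$

Divide each coordinate into equal bins, and let $q'$ be the average of $q$ on each product bin. By continuity and positivity, fine enough bins give $(1+\epsilon)^{-1}\le q'/q\le1+\epsilon$. The two $L^2$ spaces coincide as sets. Their Rayleigh quotients, and hence their min-max values, agree within a factor $(1+\epsilon)^2$.

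Under $q'$, take the bin indices as content and the offsets within the bins as grains, identifying $[0,1]^3$ with $[0,1]$ as probability spaces. This model is lossless. It is stationary because the bin probabilities are unchanged. By Theorems 4.1 and 4.5, its min-max values eventually equal $\rho_{\rm crop}$. Let $\epsilon\to0$. ∎

### B.7 Proofs for the Learnable Classes

*Proof of Theorem 4.8.* Crops retain at least one grain and $\mathrm P(a=a')>0$, so $\rho>0$ and Theorem 4.5 applies.

Let $\chi(\xi)$ indicate a revealing crop. Let $\mathcal E$ be the span of the functions $\phi(y)h(\xi)$ with $\mathbb E\phi(y)=0$ and $h=\chi h$. These are functions of the view. Since $O$ is independent of $(\Xi,a,a')$, Assumption 4.7 gives

$$
\mathbb E[\phi(y)\mid x]=\phi(y)\chi(\xi),\qquad
T(\phi h)=\phi(y)\chi(\xi)\,\mathbb E[h(\xi')\mid\xi].
$$

Thus $\mathcal E$ is invariant, the norm of $T$ on $\mathcal E$ is $\lambda_y$, and $T(\phi h^*)=\lambda_y\phi h^*$.

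Suppose $\lambda_y>\rho$ and $d\ge d_0$. By Theorem 4.5, the encoder spans $(\mathbf 1[y=c]-1/C)h^*(\xi)$ for every $c$. Averaging over crops gives a linear probe on $F$ with logits

$$
(\mathbf 1[y=c]-1/C)\,\mathbb E[h^*(\xi)\mid\Xi].
$$

This proves part 1.

For any encoder, $\mathbb E[\phi(y)f(x)]=\langle\phi\chi,f\rangle$. An encoder whose coordinates are orthogonal to $\mathcal E$ is therefore blind. If $\lambda_y<\rho$, every eigenfunction with eigenvalue at least $\rho$ is orthogonal to $\mathcal E$. This proves part 2.

If $\lambda_y=\rho$, the eigenfunctions above $\rho$ are still orthogonal to $\mathcal E$, and so are the $f_j\in\mathcal H$. A top-$d$ eigenspace formed from these proves part 3. ∎

*Proof of Theorem 4.9.* We first bound $\rho$. Given $\alpha$, let $c_v(S,a)=\sqrt{\alpha(\omega,i)}$ if slot $i$ holds $U_v$, and let it be zero if no slot does. Then $\mathbb EB_\alpha=\mathbb E\sum_v(\mathbb E[c_v\mid S])^2$. Cauchy–Schwarz gives

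$$
\rho\le\max_{S,v}\mathrm P(\text{the view holds }U_v\mid S). \tag{8}
$$

For part 1, crop to each of the two disjoint rectangles with probability $1/2$. Every crop is revealing, so $\lambda_y=1$ with $h^*\equiv1$. By (8), $\rho\le1/2$, and Theorem 4.8 applies.

For part 2, the revealing rectangles intersect pairwise. So do their projections on each axis, and pairwise intersecting intervals have a common point. All revealing rectangles therefore contain a common object cell; this is Helly's property for boxes.

Put weight $h^*(\xi)^2$ on the slot holding that cell, and zero weight elsewhere. These weights depend only on $\omega$. They satisfy $B_\alpha=h^*(\xi)h^*(\xi')$ and $\sum_i\alpha(\omega,i)=h^*(\xi)^2$. Hence $\rho\ge\lambda_y$, which also holds trivially if no crop is revealing. Parts 2 and 3 of Theorem 4.8 finish the proof. ∎

*Proof of Theorem 4.10.* Let $t$ be the corner of the window, and let $z$ be the corner of the object relative to it. Put $N=(n+\ell-1)^2$. For every $t$, each value of $z$ at which the object meets the window has probability $1/N$. Together with stationarity of the background, this makes the content stationary. Thus $\rho=\theta(w)^2$.

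A crop is revealing exactly when $z\in\{r-\ell,\dots,w-r\}^2$. This square has side

$$
m=w+\ell-2r+1 .
$$

For $h$ supported on revealing crops, define $\bar h(z)\ge0$ by $\bar h(z)^2=\mathbb E[h(\xi)^2\mid z,t]$. Stationarity makes this independent of $t$, and $\mathbb Eh^2=N^{-1}\sum_z\bar h(z)^2$. Condition on the positions of both windows and the object, and apply Cauchy–Schwarz over the background:

$$
\mathbb E[h(\xi)h(\xi')]\le\frac1N\sum_{z,z'}\mathrm P(t'-t=z-z')\,\bar h(z)\bar h(z')=\frac1N\,\bar h^\top(\Theta_m\otimes\Theta_m)\,\bar h .
$$

Equality holds when $h$ is a nonnegative function of $z$. Hence $\lambda_y=\theta(m)^2$.

Since $w<n$, we have $L\ge2$, so every $\Theta_m$ is irreducible. By the Perron–Frobenius theorem, $\theta(m)$ is strictly increasing in $m$, and $h^*$ can be chosen positive on every revealing crop.

If $r\le\ell/2$, then $m>w$ and $\lambda_y>\rho$. An image containing an $r\times r$ piece of the object has a revealing crop, because $w\ge r$. If $r>(\ell+1)/2$, then $m<w$ and $\lambda_y<\rho$. Both claims now follow from Theorem 4.8. ∎
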